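# Threshold scheduling for remote state estimation against an eavesdropper that chooses when to listen

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart sensor sends local estimates of a stable or marginally stable system over a packet dropping link. Lu, Leong and Quevedo showed that raising the transmission threshold always hurts an eavesdropper that overhears packets at random. We ask what the schedule guarantees if the eavesdropper can listen in only a fraction $\delta$ of the slots, but may choose them. For independent i.i.d. links, we determine its least error up to constant factors, uniformly in $\delta$ and in the threshold. Monotonicity fails. For a marginally stable system whose open-loop error grows like $n^d$, the threshold $T-1$ guarantees an error of order
$$\max\{T,\ \min\{T/\delta,\ 1/(\delta^2T)\}\}^d,$$
which for small $\delta$ rises, falls and rises again. For these systems, redrawing the threshold from about $T\sqrt\delta$ consecutive values removes the dip. It makes the ratio of the eavesdropper's error to the estimator's of order $\delta^{-d}$, the best order among all measurement-independent schedules. For small budgets and large errors, we also bound the best constant from both sides.

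## 1 Introduction

Sensors in control systems often report over a shared radio medium, where any receiver in range can pick up their packets. A sensor that cannot afford encryption can still limit disclosure by deciding when to transmit. Withholding packets harms both the legitimate estimator and the eavesdropper, and the design task is to place most of the harm on the latter.

For unstable systems, scheduling can keep the estimator's expected error bounded while the eavesdropper's diverges [2, 3]. Structural properties of optimal schedules are given in [3, 4], and related trade-offs for the age of information in [5, 6]. For stable and marginally stable systems, Lu, Leong and Quevedo [1] proposed to transmit whenever the estimator's error covariance reaches a threshold. They proved that the eavesdropper's average error increases with the threshold, and used this to select the threshold by bisection.

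In [1], each packet is overheard with a fixed probability. Consider instead an eavesdropper that runs on a battery, or shares one receiver among many links, so that it can listen in only a fraction $\delta$ of the slots. If it picks them at random, the analysis of [1] applies with the interception probability multiplied by $\delta$. However, a threshold schedule is nearly periodic, and each intercepted packet helps to predict the next one.

The danger of predictable timing is known elsewhere. Energy-efficient jammers sleep between predicted packets [7], and an adaptive attacker exploits a periodic defender in the game FlipIt [8]. Duty-cycled radios widen their rendezvous intervals to absorb clock drift [9], and schedule randomization is a standard defense in real-time systems [10]. We borrow these ideas. In remote estimation, active and resource-constrained eavesdroppers are studied in [11, 12]. In [13], state-dependent timing leaks the state, and a periodic schedule is the safe choice. To our knowledge, the error that a threshold schedule guarantees against all listening strategies of a given budget has not been determined.

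We determine this error up to constant factors. The main step is to show that an interception after a gap of $n$ slots costs, on average, about as many listening slots as the timing uncertainty accumulated over that gap, even though unsuccessful listening is itself informative. A larger threshold makes packets rarer, but also slows the growth of this uncertainty. Over a wide range the second effect wins, and raising the threshold helps the eavesdropper. We then find how much randomization of the threshold is needed to match the best schedule.

Section 2 formulates the problem. Section 3 analyzes the eavesdropper's error, and Section 4 treats the design of the schedule. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

*Notations*: $\rho(A)$ is the spectral radius of $A$. For a nonnegative process, $\langle X\rangle=\limsup_{K}K^{-1}\sum_{k=0}^{K-1}\mathbb E X_k$. The letter $c\ge1$ denotes a constant that depends only on the link parameters $\lambda,\lambda_e$ and may change between occurrences. We write $x\asymp y$ if $y/c\le x\le cy$. In $c_A$ and $\asymp_A$, the constants may also depend on the system matrices. They never depend on the schedule or on $\delta$.

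## 2 Problem formulation

### 2.1 System model

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent i.i.d. zero-mean Gaussian noises of covariances $Q>0$ and $R>0$. Assume that $(A,C)$ is detectable, $C\neq0$ and $\rho(A)\le1$. As in [1], the system is called marginally stable if $\rho(A)=1$. The sensor runs a steady-state Kalman filter with posterior error covariance $\bar P>0$.

The sensor transmits its current estimate when $\nu_k=1$, and the eavesdropper listens when $u_k=1$. The link states $\gamma_k$ and $\gamma_k^e$ are i.i.d. Bernoulli sequences with means $\lambda\in(0,1)$ and $\lambda_e\in(0,1]$, independent of each other and of the system. Slot $k$ is a *delivery* if $\nu_k\gamma_k=1$, and an *interception* if $u_k\nu_k\gamma^e_k=1$. Slot $0$ counts as both. The ages $n_k$ and $n_k^e$ are the times since the last delivery and the last interception.

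A *schedule* chooses $\nu_k$ from past transmission times, past delivery times and private randomness. A *listening strategy* chooses $u_k$ from past listening decisions, past interception times and private randomness. The eavesdropper knows the scheduling rule, but does not observe the scheduling commands.

Since no decision depends on the measurements, the two error covariances have traces $\phi(n_k)$ and $\phi(n_k^e)$, where
$$\phi(n)=\operatorname{tr}f^n(\bar P),\qquad f(X)=AXA^\top+Q.$$
The function $\phi$ is nondecreasing [1, 3]. If $\rho(A)<1$, it converges exponentially to a limit $\phi_\infty>\phi(0)$. If $\rho(A)=1$, then
$$\phi(n)\sim\alpha n^d,\qquad d=2q-1,\tag{1}$$
where $\alpha>0$ and $q$ is the size of the largest Jordan block with an eigenvalue of modulus one (Appendix E).

### 2.2 Problem of interest

Fix a budget $\delta\in(0,1]$, and call a listening strategy *admissible* if $\langle u\rangle\le\delta$. For a given schedule, define the estimator's error and the guaranteed eavesdropper error as
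$$J=\langle\phi(n)\rangle,\qquad V=\inf_{\text{admissible}}\ \liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E\,\phi(n_k^e).$$
For a required level $\underline b>0$, the design problem of [1] becomes the following.

**Problem 1:** Minimize $J$ over all schedules subject to $V\ge\underline b$.

We consider a slight extension of the policy of [1]. Fix integers $1\le\Delta\le T$. The *$(T,\Delta)$ schedule* draws a fresh threshold $W$ uniformly from $\{T-1,\dots,T+\Delta-2\}$ after each delivery. It transmits in slot $k$ if and only if $n_{k-1}\ge W$. The case $\Delta=1$ is the policy of [1] with threshold $\bar t=T-1$.

Transmissions occur in bursts that end with a delivery. The times between deliveries are independent copies of $Z=W+N\ge T$, where the burst length $N\geq 1$ is geometric with mean $1/\lambda$. We have
$$\mu:=\mathbb EZ\asymp T,\qquad \operatorname{Var}Z=\frac{\Delta^2-1}{12}+\frac{1-\lambda}{\lambda^2}\asymp\Delta^2 .$$
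The transmission rate is $r=1/(\lambda\mu)$, and consecutive transmissions are fewer than $2T$ slots apart.

**Remark 1.** An eavesdropper might detect an undecodable transmission while listening. It can be simulated by one with $\lambda_e=1$, so Theorems 1 and 2 below hold for it as well.

## 3 Expected error covariance at the eavesdropper

Throughout this section the sensor uses a $(T,\Delta)$ schedule. A gap of $n$ slots contains about $n/T$ cycles, each adding a timing variance of order $\Delta^2$. Uncertainty beyond one cycle length makes no further difference. We therefore define
$$\psi(n)=\min\{T,\ \Delta\sqrt{n/T}\},\qquad n\ge T .$$
Note that $\psi\ge1$ is nondecreasing and $\psi(n)/\sqrt n$ is nonincreasing. Let $\mathcal F_s$ contain both link histories through slot $s$ and all thresholds drawn so far.

**Lemma 1.**

(I) Starting from a delivery at slot $0$, $\mathbb P(\nu_n=1)\le1/(\lambda\Delta)$ for all $n\ge1$.

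(II) For all $s\ge0$ and $n\ge4T/\lambda$,
$$\mathbb P(\nu_{s+n}=1\mid\mathcal F_s)\le r+\frac{c}{\Delta\sqrt{n/T}}\le\frac{c}{\psi(n)} .$$

The proof is in Appendix A. Once its private randomness is fixed, the eavesdropper listens on a predetermined set of slots until its next interception. For a set $\mathcal U$ of positive integers that contains all large integers, define
$$\tau=\min\{n\in\mathcal U:\nu_n\gamma_n^e=1\},\qquad M=|\mathcal U\cap[1,\tau]|.$$
These are the time and the listening cost of that interception. The next lemma bounds the cost of every search.

**Lemma 2.** Let slot $0$ be a delivery, so that $\tau\geq T$. Put $\kappa=\lambda\mu(1/\lambda_e-1/2)$.

(I) Every $\mathcal U$ satisfies $\mathbb E\psi(\tau)\le c\,\mathbb EM$.

(II) For each $\varepsilon\in(0,1)$ there is $B=B(\varepsilon,\lambda,\lambda_e)\ge1$ such that every $\mathcal U$ satisfies
$$(1-\varepsilon)\,\kappa\,\mathbb P(\tau>BT^3/\Delta^2)\le\mathbb EM .$$

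The proof is in Appendix B. Conversely, the cost $\psi(n)$ is achieved by listening in widening windows around predicted bursts (Appendix C).

**Lemma 3.** Let slot $0$ be a transmission, which is a delivery with probability $\lambda$. For each real $n\ge T$ there is a set $\mathcal U_n$ for which
$$\tau\ge n,\qquad \mathbb EM\le c\,\psi(n),\qquad \mathbb E\tau^p\le c_pn^p\quad(p=1,2,\dots),$$
where $c_p$ depends only on $p,\lambda,\lambda_e$.

Together, Lemmas 2 and 3 reduce the optimization over all listening strategies to the choice of one number.

**Proposition 1.** Let $h:\{0,1,\dots\}\to[0,\infty)$ be nonincreasing and summable, and let $H(n)=\sum_{j<n}h(j)$. Then
$$\sup_{\text{admissible}}\langle h(n^e)\rangle\ \asymp\ \Gamma(h):=\sup_{n\in\{T,T+1,\dots\}}\frac{H(n)}{n+\psi(n)/\delta}.$$

The proof is in Appendix D. We can now state the guarantee for both classes of systems.

**Theorem 1.** Let $\rho(A)<1$. For every $(T,\Delta)$ schedule and every $\delta\in(0,1]$:

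(I) $\phi_\infty-V\asymp\Gamma(\phi_\infty-\phi)$, with constants independent of the system.

(II) The error reductions obtained by the two receivers satisfy
$$\frac{\phi_\infty-V}{\phi_\infty-J}\asymp_A\min\Big\{1,\frac{\delta T}{\Delta}\Big\}.$$

**Theorem 2.** Let $\rho(A)=1$. For every $(T,\Delta)$ schedule and every $\delta\in(0,1]$,
$$J\asymp_AT^d,\qquad V\asymp_A\Lambda^d,\qquad \Lambda=\max\Big\{T,\ \min\Big\{\frac T\delta,\ \frac{\Delta^2}{\delta^2T}\Big\}\Big\}.$$

Both theorems are proved in Appendix E. For the fixed threshold of [1], Theorem 2 gives three regimes.

| Range of $T$ | $\Lambda$ | An order-optimal way to listen |
|---|---|---|
| $T\le\delta^{-1/2}$ | $T/\delta$ | Sleep, then listen until a packet is caught |
| $\delta^{-1/2}\le T\le\delta^{-1}$ | $1/(\delta^2T)$ | Resynchronize once in about $(\delta T)^{-2}$ cycles |
| $T\ge\delta^{-1}$ | $T$ | Track a constant fraction of the bursts |

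Across the middle range, the estimator's error grows by a factor of order $\delta^{-d/2}$, while the eavesdropper's error shrinks by a factor of the same order. In the last range, the eavesdropper does as well, up to a constant, as one that listens all the time.

## 4 Design of the schedule

We next compare randomized thresholds with all schedules.

**Theorem 3.** Let $\rho(A)=1$.

(I) Every schedule satisfies $V\le c_A\delta^{-d}J$.

(II) Along any sequence of schedules and budgets with $\delta\to0$ and finite $J\to\infty$,
$$\limsup\ (\lambda_e\delta)^d\,V/J\le\min\{\lambda,\ 1-\lambda_e/2\}^d .$$

(III) Along any sequence of $(T,\Delta)$ schedules and budgets with $\Delta/T\to0$ and $\Delta/(T\sqrt\delta)\to\infty$, we have $J\sim\alpha T^d/(d+1)$ and
$$\liminf\ (\lambda_e\delta)^d\,V/J\ge\big(\lambda(1-\lambda_e/2)\big)^d .$$

The proof is in Appendix F. By Theorem 2, as $\delta\to0$ the $(T,\Delta)$ schedule attains the best order $V/J\asymp_A\delta^{-d}$ if and only if $\Delta/(T\sqrt\delta)$ stays bounded away from zero.

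The leading term of $J$ in (III) does not depend on $\Delta$, so this randomization is asymptotically free for the estimator. The constants in (II) and (III) differ by the factor $\max\{\lambda,1-\lambda_e/2\}^d$, which tends to one as $\lambda\to1$ or $\lambda_e\to0$.

**Corollary 1.** Let $\rho(A)=1$. The optimal value of Problem 1 is $\asymp_A\max\{1,\delta^d\underline b\}$. For a suitable $c_A$, this order is attained by
$$T=\lceil c_A\,\delta\,\underline b^{1/d}\rceil,\qquad\Delta=\lceil T\sqrt\delta\rceil .$$
If $\underline b\ge c_A\delta^{-3d/2}$, every feasible fixed threshold has $J\ge\underline b/c_A$, and so loses a factor of order at least $\delta^{-d}$.

*Proof.* The lower bound follows from Theorem 3(I) and $J\ge\phi(0)$. The displayed choice gives $\Lambda=T/\delta$, so Theorem 2 shows that it is feasible and has the stated cost. For $\Delta=1$ we have $\Lambda\le\max\{T,\delta^{-3/2}\}$. Under the last hypothesis, feasibility therefore forces $T^d\ge\underline b/c_A$. $\square$

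**Remark 2.** Let $\rho(A)<1$. An eavesdropper that listens independently with probability $\delta$ holds the last delivered packet with probability at least $\delta\lambda_e$, conditionally on the schedule and the deliveries. Hence every schedule satisfies $\phi_\infty-V\ge\delta\lambda_e(\phi_\infty-J)$. By Theorem 1(II), for a fixed stable system and $\delta\to0$, the $(T,\Delta)$ schedule attains this order if and only if $\Delta/T$ stays bounded away from zero. Stable systems thus need more randomization than marginally stable ones.

## 5 Examples

**Failure of bisection.** Let $\rho(A)=1$, $\Delta=1$ and $\underline b=\delta^{-5d/4}$, with $\delta$ small. By Theorem 2, the least feasible $T$ is of order $\delta^{-1/4}$. Every $T$ in $[c_A\delta^{-3/4},\,\delta^{-5/4}/c_A]$ is infeasible, and every $T\ge c_A\delta^{-5/4}$ is feasible.

Run the bisection of [1] with $V$ in the constraint, starting from threshold zero and a feasible upper endpoint above this infeasible interval. Successive halvings cannot skip the interval, so the output has order $\delta^{-5/4}$. Its estimation error exceeds that of the best fixed threshold by a factor of order $\delta^{-d}$. This does not contradict [1], whose eavesdropper does not choose its slots.

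**A stable system.** Let $A$ be scalar with $A^2=1-1/m$, where $m\ge2$ is an integer. Take $\Delta=1$, $\delta\le1/m$ and $T\le m$. For $h=\phi_\infty-\phi$ we have $H(n)\asymp h(0)\min\{n,m\}$, and Theorem 1(I) gives
$$\frac{\phi_\infty-V}{\phi_\infty-\phi(0)}\asymp\frac{\delta m}{\min\{T,\sqrt{m/T}\}} .$$
The eavesdropper's relative gain has order $\delta m$ at $T=1$, falls to $\delta m^{2/3}$ at $T\asymp m^{1/3}$, and returns to $\delta m$ at $T=m$. Monotonicity therefore fails by an unbounded factor among stable scalar systems too.

**A random walk.** Take $A=1$ and the link parameters $\lambda=\lambda_e=0.3$ used in [1]. In the limits of Theorem 3, randomized thresholds give $V/J\ge(0.85-o(1))/\delta$, and no schedule exceeds $(1+o(1))/\delta$. A fixed threshold with $T\ge1/\delta$ gives only a bounded ratio.

## 6 Conclusion

We determined, up to constant factors, the error that threshold scheduling guarantees over i.i.d. links against an eavesdropper with a listening budget. The guarantee is not monotone in the threshold, because a sparser schedule can be easier to track. For marginally stable systems, varying the threshold by a relative amount $\sqrt\delta$ restores the best possible order. The exact optimal constant, which lies between the two bounds of Theorem 3, remains undetermined.

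## Appendix A: Proof of Lemma 1

The probability of a delivery in a slot is $\lambda$ times the probability of a transmission.

**(I)** Condition on all burst lengths and on all thresholds except the first. Changing the first threshold translates the set of future deliveries, whose points are at least $T\ge\Delta$ apart. At most one of its $\Delta$ values therefore puts a delivery at $n$.

**(II)** Given $\mathcal F_s$, the next transmission is at a known slot $s+e$ with $1\le e<2T$. The later deliveries are at $s+e-1+Y_j$, $j\ge0$, where
$$Y_j=N_0+Z_1+\dots+Z_j,\qquad Z_i=W_i+N_i,$$
and all $W_i,N_i$ are independent. Put $m=n-e+1$ and $k=\lfloor\lambda n/(4T)\rfloor\ge1$. Then $k\asymp n/T$ and $m\ge n/2$. We must bound $\sum_j\mathbb P(Y_j=m)$.

Since $N_0$ has a nonincreasing mass function, the term $j=0$ is at most $1/m\le1/(\Delta k)$. If $Y_j=m$ for some $1\le j<k$, then
$$N_0+\dots+N_{k-1}\ge n-2Tk\ge n/2\ge2k/\lambda .$$
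By Chebyshev's inequality this has probability at most $1/k$. Conditioning on everything except $W_1$, as in (I), bounds the sum of these terms by $1/(\Delta k)$.

The terms $j\ge k$ sum to $\sum_xp(x)U(m-x)$, where $p$ is the mass function of $Y_k$ and $U(y)=\sum_{i\ge0}\mathbb P(Z_1+\dots+Z_i=y)$. We use two published facts.

- A log-concave law on the integers with variance $\sigma^2$ has all masses at most $2/\sqrt{1+4\sigma^2}$ [14]. The function $p$ is log-concave, being a convolution of uniform and geometric laws. Hence $\max p\le c/(\Delta\sqrt k)$, and the sets $\{p>z\}$ are intervals.
- Lorden's inequality [15] states that $\sum_{y=0}^xU(y)\le x/\mu+\mathbb EZ^2/\mu^2$. Restarting at the first renewal in an interval, the sum of $U$ over any $L$ consecutive integers is at most $L/\mu+c$.

Therefore
$$\sum_xp(x)U(m-x)\le\int_0^{\max p}\Big(\frac{|\{p>z\}|}{\mu}+c\Big)dz\le\frac1\mu+\frac c{\Delta\sqrt k}.$$
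Adding the three bounds and dividing by $\lambda$ proves the first inequality. The second follows from $r\le c/T$. $\square$

## Appendix B: Proof of Lemma 2

**(I)** Let $m_0=0$ and $m_j=2^j\lceil4T/\lambda\rceil$ for $j\ge1$. Block $j$ is the interval $(m_j,m_{j+1}]$. Put
$$\psi_j=\psi(m_{j+1}),\qquad S_j=\mathbb P(\tau>m_j),\qquad S_{-1}=1,\qquad a_j=\psi_j(S_j-S_{j+1}).$$
Then $\psi_j\le2\psi_{j-1}$ for $j\geq1$, and $\mathbb E\psi(\tau)\le\sum_ja_j\le T$.

For $n$ in block $j$,
$$\mathbb P(\tau=n)\le c\,S_{j-1}/\psi_j .\tag{2}$$
For $j=0$ this follows from Lemma 1(I), since $\psi_0\le c\Delta$. For $j\ge1$, the event $\{\tau=n\}$ implies $\tau>m_{j-1}$ and $\nu_n=1$. Lemma 1(II) at $s=m_{j-1}$ then gives (2), because $n-m_{j-1}\ge m_{j+1}/4\ge4T/\lambda$.

Let $M_j$ be the sum of $\mathbb P(\tau\ge n)$ over the elements $n$ of $\mathcal U$ in block $j$, so that $\sum_jM_j=\mathbb EM$. Summing over that block and using (2),
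$$S_j^2-S_{j+1}^2\le2\sum_n\mathbb P(\tau=n)\,\mathbb P(\tau\ge n)\le c\,S_{j-1}M_j/\psi_j .$$
If $S_j\ge S_{j-1}/4$, this gives $a_j\le cM_j$. Otherwise $j\ge1$ and $S_j<(S_{j-1}-S_j)/3$, so $a_j\le\psi_jS_j\le\frac23a_{j-1}$. Hence
$$\sum_ja_j\le c\,\mathbb EM+\tfrac23\sum_ja_j,$$
which proves (I).

**(II)** Fix a small $\eta>0$. By Lemma 1(II), there is $B_1=B_1(\eta,\lambda,\lambda_e)\ge4/\lambda$ such that the conditional transmission probability is at most $(1+\eta)r$ at all lags of at least $m=\lceil B_1T^3/\Delta^2\rceil$. Note that $\psi(m)=T$. Now put $S_i=\mathbb P(\tau>im)$, and choose an integer $\ell$ with $(1-\eta)^\ell\le\eta$.

Suppose first that $S_{i+1}\le(1-\eta)S_i$ for all $1\le i\le\ell$. Part (I) gives $TS_1\le c\,\mathbb EM$. Since $\kappa\le cT$, we obtain $\kappa S_{\ell+1}\le c\eta\,\mathbb EM\le\mathbb EM$ for small $\eta$.

Otherwise $S_{i+1}>(1-\eta)S_i$ for some $1\le i\le\ell$. Let $\mathbb P'$ denote probability conditional on $\tau>im$. List the elements of $\mathcal U$ beyond $(i+1)m$ as $k_1<k_2<\cdots$, and put $X_j=\nu_{k_1}+\dots+\nu_{k_j}$. Then $\mathbb E'X_j\le(1+\eta)rj$.

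Let $g$ be the piecewise linear interpolation of $j\mapsto(1-\lambda_e)^j$, with $g(0)=1$. It is convex and nonincreasing, and $\int_0^\infty g=1/\lambda_e-1/2$. The variables $\gamma^e_{k_j}$ are independent of the schedule and of the conditioning event. By Jensen's inequality, for $j\ge0$,
$$\mathbb P'(\tau\ge k_{j+1})\ge\mathbb E'g(X_j)-\mathbb P'(\tau\le(i+1)m)\ge g\big((1+\eta)rj\big)-\eta .$$
Summing the positive parts over $j$ gives
$$\mathbb EM\ge\frac{S_{\ell+1}}{(1+\eta)r}\int_0^\infty(g(x)-\eta)^+dx .$$
For $\eta$ small in terms of $\varepsilon$ and $\lambda_e$, the right side is at least $(1-\varepsilon)\kappa S_{\ell+1}$. In both cases, $B=2(\ell+1)B_1$ works. $\square$

## Appendix C: Proof of Lemma 3

The $j$-th burst after the current one starts at $X_j$, a sum of $j$ independent copies of $Z$. Put $k=\lceil2n/\mu\rceil\asymp n/T$.

Since $|Z-\mu|/\Delta\le1+|N-1/\lambda|$, there is $\theta_0=\theta_0(\lambda)>0$ such that
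$$\mathbb Ee^{\theta(Z-\mu)/\Delta}\le e^{c\theta^2}\qquad(|\theta|\le\theta_0).$$
Apply Chernoff's bound with $\theta=\pm\theta_0/\sqrt k$, and use $k+j\le k(j+1)$. For a large constant $a=a(\lambda,\lambda_e)\ge1$ and $\omega=a\Delta\sqrt k$, we obtain
$$\mathbb P(X_{k+j}\notin I_j)\le2e^{-j-1}\quad(j\ge0),\qquad I_j=\{x:|x-(k+j)\mu|\le(j+1)\omega\}.$$

*Case $\omega\le\mu/2$.* Here $\omega\le c\psi(n)$. Let $\mathcal U_n$ consist of the integers in $\bigcup_jI_j$. We have
$$I_j\subset\big[(k+\tfrac{j-1}2)\mu,\ (k+\tfrac{3j+1}2)\mu\big],\tag{3}$$
so $\tau\ge k\mu/2\ge n$.

Let $G$ be the least $j$ with $X_{k+j}\in I_j$ and $\gamma^e_{X_{k+j}}=1$. Considering the indices $i\le j<2i$ gives
$$\mathbb P(G\ge2i)\le\sum_{j\ge i}2e^{-j-1}+(1-\lambda_e)^i .$$
Each moment of $G$ is thus bounded in terms of $\lambda_e$. By (3), $\tau\le c(G+1)n$, and only windows with $j\le3G+2$ begin by time $\tau$. Hence $M\le c(G+1)^2\omega$, and the claims follow.

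*Case $\omega>\mu/2$.* Here $\psi(n)\ge T/c$. Listen in all slots from $n$ onward. The number $G'$ of transmissions needed for an interception is geometric with mean $1/\lambda_e$. We have $M\le2TG'$ and $n\le\tau\le n+2TG'$, which give the claims. $\square$

## Appendix D: Proof of Proposition 1

*Upper bound.* Fix an admissible strategy and a horizon $K$. Modify the strategy to listen in every slot from $K$ onward. This does not affect earlier slots.

Divide time into rounds. Round $i$ begins at a delivery $s_i$, with $s_1=0$. The first interception after $s_i$ occurs at $s_i+\tau_i$ and takes $M_i$ listening slots. The next round begins at the delivery that ends this burst, $s_{i+1}=s_i+\tau_i+N_i-1$. The residual burst length $N_i$ is geometric with mean $1/\lambda$, independently of $\tau_i$ and of the earlier rounds.

Write $\sum'$ for the sum over rounds with $s_i<K$. The first interception from slot $K$ onward takes at most $2T/\lambda_e$ slots in expectation. As $K\to\infty$, it follows that
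$$\mathbb E\sum\nolimits'M_i\le\delta K+o(K),\qquad\mathbb E\sum\nolimits'\tau_i\le K+o(K).\tag{4}$$

Condition on the eavesdropper's private randomness and on the history through $s_i$, before the new threshold is drawn. The listening set up to the next interception is then fixed, so Lemma 2 applies to each round. In particular,
$$\mathbb E\sum\nolimits'\psi(\tau_i)\le c\,\delta K+o(K).\tag{5}$$

For $0\le j<\tau_i$, the eavesdropper's age at $s_i+j$ is at least $j$. Round $i$ therefore contributes at most
$$H(\tau_i)+(N_i-1)h(0)\le N_iH(\tau_i)\tag{6}$$
to $\sum_kh(n^e_k)$. Since $H(\tau_i)\le\Gamma(h)\,(\tau_i+\psi(\tau_i)/\delta)$, inequalities (4)–(6) give $\langle h(n^e)\rangle\le c\,\Gamma(h)$.

*Lower bound.* Fix an integer $n\ge T$ and put $m=n+\psi(n)/\delta$. Let $c_0$ be the constant in the cost bound of Lemma 3. Listen continuously until the first interception after slot $0$. After each interception, restart the clock and use $\mathcal U_n$ with probability $1-1/(2T)$, and $\mathcal U_{4c_0Tm}$ otherwise.

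At an interception, the current transmission is a delivery with probability $\lambda$, independently of the past. The successive pairs $(\tau,M)$ are therefore i.i.d., and Lemma 3 gives
$$\mathbb EM\le c_0\psi(n)+c_0/2\le2c_0\psi(n),\qquad 2c_0m\le\mathbb E\tau\le cm,\qquad\tau\ge n .$$
By the renewal reward theorem, $\langle u\rangle=\mathbb EM/\mathbb E\tau\le\delta$ and
$$\langle h(n^e)\rangle=\mathbb EH(\tau)/\mathbb E\tau\ge H(n)/(cm).$$
Taking the supremum over $n$ finishes the proof. $\square$

## Appendix E: Proofs of Theorems 1 and 2

*Theorem 1.* Part (I) is Proposition 1 with $h=\phi_\infty-\phi$. For (II), note that $0<h(0)\le H(n)\le H(\infty)<\infty$ for $n\geq1$, and that $\psi(T)=\Delta$. Thus $\Gamma(h)\asymp_A1/(T+\Delta/\delta)$. Also $\phi_\infty-J=\mathbb EH(Z)/\mu\asymp_A1/T$. Dividing gives the claim. $\square$

*Equation (1).* The Jordan form gives $A^j=j^{q-1}(\sum_zz^jB_z+o(1))$. Here $z$ runs over the distinct eigenvalues of modulus one, and the matrices $B_z$ are not all zero. Insert this into
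$$\phi(n)=\operatorname{tr}A^n\bar P(A^n)^\top+\sum_{j<n}\operatorname{tr}A^jQ(A^j)^\top .$$
The first term is $O(n^{d-1})$. So are the cross terms with distinct eigenvalues, by summation by parts. This proves (1) with $\alpha=d^{-1}\sum_z\operatorname{tr}B_zQB_z^*>0$. Since $\phi(0)>0$, we also have $\phi(n)\asymp_A(n+1)^d$. $\square$

*Theorem 2.* The renewal reward theorem gives $J\asymp_A\mathbb EZ^{d+1}/\mu\asymp_AT^d$.

For the upper bound on $V$, note that $\Lambda\ge T/\delta$ or $\Lambda\ge\Delta^2/(\delta^2T)$. In either case $\psi(\Lambda)\le\delta\Lambda$. With $c_0$ as in Appendix D, use $\mathcal U_n$ with $n=c_0^2\Lambda$ after every interception. Then
$$\mathbb EM\le c_0\psi(n)\le c_0^2\psi(\Lambda)\le\delta n\le\delta\,\mathbb E\tau .$$
The strategy is admissible, and $V\le c_A\mathbb E\tau^{d+1}/\mathbb E\tau\le c_A\Lambda^d$.

For the lower bound, let $\varepsilon\in(0,1)$, $\ell=\lfloor\varepsilon\Lambda\rfloor$ and $h(j)=\mathbf 1\{j<\ell\}$. If $n\ge\Lambda$, then $H(n)/n\le\varepsilon$. If $T\le n<\Lambda$, then $\Lambda=\min\{T/\delta,\Delta^2/(\delta^2T)\}$, so
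$$\psi(n)/\delta\ge\sqrt{n\Lambda},\qquad H(n)\le\sqrt{\varepsilon n\Lambda}.$$
Hence $\Gamma(h)\le\sqrt\varepsilon$. Choose $\varepsilon=\varepsilon(\lambda,\lambda_e)$ so small that Proposition 1 gives $\langle h(n^e)\rangle\le1/2$ for every admissible strategy. Then $V\ge\phi(\ell)/2\ge\Lambda^d/c_A$. $\square$

## Appendix F: Proof of Theorem 3

We first bound the age of a random listener under an arbitrary schedule with $J<\infty$. Define
$$\Theta^d=(d+1)\langle(n+1)^d\rangle .$$
By (1), $\Theta^d\asymp_AJ$, and $\alpha\Theta^d/(d+1)\sim J$ as $J\to\infty$.

Let $0=D_0,D_1,\dots$ be the delivery times, with $D_i=\infty$ if there is no $i$-th delivery. For a horizon $K$, put $Z_i=\min\{D_i,K\}-\min\{D_{i-1},K\}$ for $i\ge1$, and $Z_i=0$ for $i\le0$. Then
$$\sum_iZ_i=K,\qquad\sum_iZ_i^{d+1}\le(d+1)\sum_{k<K}(n_k+1)^d .$$
These relations and Jensen's inequality give
$$\limsup_K\frac1K\sum_i\mathbb EZ_i^{d+1}\le\Theta^d,\qquad\limsup_K\frac1K\sum_i\mathbb EZ_i^2\le\Theta .\tag{7}$$

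Consider a listener that is on independently in each slot with probability $\theta\in(0,1]$. Put $y=\theta\lambda_e$, and let $\xi_k$ be its age plus one. Let $E_{ij}$ be the event that it intercepts nothing in $[D_{i-j},D_{i-1}]$. For $D_{i-1}\le k<\min\{D_i,K\}$,
$$\xi_k\le(k-D_{i-1}+1)+\sum_{j=1}^{i-1}Z_{i-j}\mathbf 1_{E_{ij}} .\tag{8}$$
Given all transmissions and deliveries, $E_{ij}$ has probability at most $(1-y)^j$.

The first term in (8) is at most $Z_i$. By Minkowski's and Hölder's inequalities,
$$\Big(\sum_{k<K}\mathbb E\xi_k^d\Big)^{1/d}\le\sum_{j\ge0}\Big((1-y)^j\sum_i\mathbb EZ_iZ_{i-j}^d\Big)^{1/d}\le\frac dy\Big(\sum_i\mathbb EZ_i^{d+1}\Big)^{1/d}.$$
For the first moment, the first term in (8) sums to $Z_i(Z_i+1)/2$ over its cycle, and $\sum_iZ_iZ_{i-j}\le\sum_iZ_i^2$. With (7), we obtain
$$\langle\xi^d\rangle\le(d\Theta/y)^d,\qquad\langle\xi\rangle\le\Big(\frac1y-\frac12\Big)\Theta+\frac12 .\tag{9}$$

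A second bound also counts failed transmissions. Index the outcomes of the legitimate link by transmission number. The numbers $N_l$ of attempts needed for successive deliveries are then i.i.d. geometric, and $(N_l)_{l>i}$ is independent of $Z_i$. The conditional probability of $E_{ij}$ is at most $\prod_{l=i-j+1}^{i-1}(1-y)^{N_l}$. With $s^2=\mathbb E(1-y)^{2N}$, the Cauchy–Schwarz inequality gives
$$\mathbb E[Z_iZ_{i-j}\mathbf 1_{E_{ij}}]\le s^{j-1}\big(\mathbb EZ_i^2\ \mathbb EZ_{i-j}^2\big)^{1/2}.$$
Summing over $i$ and $j$,
$$\langle\xi\rangle\le\Big(1+\frac1{1-s}\Big)\Theta,\qquad\text{where }1-s\sim y/\lambda\text{ as }y\to0 .\tag{10}$$

**(I)** The listener with $\theta=\delta$ is admissible. The first bound in (9) gives $V\le c_A\delta^{-d}J$.

**(II)** Put $\beta=\min\{\lambda,1-\lambda_e/2\}$ and fix $\varepsilon>0$. Use either (9) with $\theta=1$ or (10) with small $\theta$. This gives a fixed $\theta=\theta(\varepsilon,\lambda,\lambda_e)$ such that
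$$\theta\langle\xi\rangle\le(\beta+\varepsilon)\Theta/\lambda_e$$
whenever $\Theta$ is large.

Cut time into frames of length $L=\lceil(\beta+\varepsilon)\Theta/(\lambda_e\delta)\rceil$, with an independent uniform offset. In each frame, the eavesdropper copies the random listener until the first interception, and then sleeps. The position $\chi_k$ of slot $k$ in its frame is uniform on $\{0,\dots,L-1\}$ and independent of the random listener.

The eavesdropper listens at $k$ only if the random listener does and $\chi_k<\xi_{k-1}$. Hence $\langle u\rangle\le\theta\langle\xi\rangle/L\le\delta$.

Its age is always at most $\xi_k+L$, and is at most $\chi_k$ unless $\chi_k<\xi_k$. Therefore
$$\mathbb E(n_k^e)^d\le\frac{L^d}{d+1}+\mathbb E\big[(\xi_k+L)^d\min\{1,\xi_k/L\}\big]\le\frac{L^d}{d+1}+2^d\,\mathbb E\big[L^{d-1}\xi_k+\xi_k^d\big].$$
Since $\theta$ is fixed and $\Theta/L\to0$, (9) shows that the last term has time average $o(L^d)$. By (1),
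$$V\le(1+o(1))\frac{\alpha L^d}{d+1}=(1+o(1))\Big(\frac{\beta+\varepsilon}{\lambda_e\delta}\Big)^dJ .$$
Letting $\varepsilon\to0$ proves (II).

**(III)** The hypotheses imply $T\to\infty$, $\delta\to0$, and $Z/T\to1$ in every $L^p$ with $p<\infty$. Hence
$$J=\mu^{-1}\,\mathbb E\sum_{j<Z}\phi(j)\sim\frac{\alpha T^d}{d+1}.$$

Fix $\varepsilon\in(0,1)$, take $B$ from Lemma 2(II), and put $m=BT^3/\Delta^2$ and $L=(1-\varepsilon)\kappa/\delta$. Consider any admissible strategy and the rounds of Appendix D. Since $\psi(m)=T$ and $\psi(n)/n$ is nonincreasing, $\tau_i\le m$ implies $\tau_i\le(m/T)\psi(\tau_i)$. By (6), the number of slots in round $i$ with $n_k^e<\ell$ is at most
$$\ell\,\mathbf 1\{\tau_i>m\}+(m/T)\psi(\tau_i)+N_i-1 .$$
Apply Lemma 2(II) and (4) to the first term. Apply (5) to the others, using $\psi\ge1$ and $\mathbb EN_i=1/\lambda$. For every integer $\ell\ge1$, this gives
$$\langle\mathbf 1\{n^e<\ell\}\rangle\le\frac\ell L+\eta,\qquad\eta=cB\,\frac{\delta T^2}{\Delta^2}\to0 .$$
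Since $L\to\infty$, the lower time average of $\mathbb E(n_k^e)^d$ is at least
$$\sum_{\ell=1}^{\lfloor L\rfloor}\big(\ell^d-(\ell-1)^d\big)\Big(1-\frac\ell L-\eta\Big)=(1+o(1))\frac{L^d}{d+1},$$
uniformly over admissible strategies. By (1), $V/J\ge(1-o(1))(L/T)^d$. Finally, $\kappa/T\to\lambda(1-\lambda_e/2)/\lambda_e$, and letting $\varepsilon\to0$ proves (III). $\square$

## References

[1] J. Lu, A. S. Leong, D. E. Quevedo. An event-triggered transmission scheduling strategy for remote state estimation in the presence of an eavesdropper. arXiv:1910.03759, 2019.

[2] A. Tsiamis, K. Gatsis, G. J. Pappas. State estimation with secrecy against eavesdroppers. arXiv:1612.04942, 2016.

[3] A. S. Leong, D. E. Quevedo, D. Dolz, S. Dey. Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. *IEEE Trans. Autom. Control* 64(9):3732–3739, 2019.

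[4] L. Wang, X. Cao, H. Zhang, C. Sun, W. X. Zheng. Transmission scheduling for privacy-optimal encryption against eavesdropping attacks on remote state estimation. *Automatica* 137, 2022.

[5] H. Chen, Q. Wang, P. Mohapatra, N. Pappas. Secure status updates under eavesdropping: Age of information-based physical layer security metrics. arXiv:2002.07340, 2020.

[6] L. Crosara, N. Laurenti, L. Badia. It is rude to ask a sensor its age-of-information: Status updates against an eavesdropping node. arXiv:2306.08475, 2023.

[7] Y. W. Law, L. van Hoesel, J. Doumen, P. Hartel, P. Havinga. Energy-efficient link-layer jamming attacks against wireless sensor network MAC protocols. *Proc. ACM SASN*, 2005.

[8] M. van Dijk, A. Juels, A. Oprea, R. L. Rivest. FlipIt: The game of "stealthy takeover". *J. Cryptology* 26:655–713, 2013.

[9] A. El-Hoiydi, J.-D. Decotignie. WiseMAC: An ultra low power MAC protocol for multi-hop wireless sensor networks. *Proc. ALGOSENSORS*, 2004.

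[10] M.-K. Yoon, S. Mohan, C.-Y. Chen, L. Sha. TaskShuffler: A schedule randomization protocol for obfuscation against timing inference attacks in real-time systems. *Proc. IEEE RTAS*, 2016.

[11] K. Ding, X. Ren, A. S. Leong, D. E. Quevedo, L. Shi. Remote state estimation in the presence of an active eavesdropper. *IEEE Trans. Autom. Control* 66(1), 2021.

[12] J. Zhou, Y. Luo, Y. Liu, W. Yang. Eavesdropping strategies for remote state estimation under communication constraints. *IEEE Trans. Inf. Forensics Security* 18, 2023.

[13] F. Mason, F. Chiariotti, P. Talli, A. Zanella. Eavesdropping on goal-oriented communication: Timing attacks and countermeasures. arXiv:2411.07088, 2024.

[14] S. G. Bobkov, A. Marsiglietti, J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* 31:54–72, 2022.

[15] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41:520–527, 1970.
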